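\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\vb}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\db}{\bm{d}}
\newcommand{\B}{\bm{B}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse signal recovery from quadratic measurements:\\
The $\ell_1$ constraint creates local minima that no amount of data removes}
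\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is about the global landscape of the problem solved by projected Wirtinger flow: fit $m$ Gaussian quadratic measurements of an $s$-sparse vector $\x\in\R^n$, subject to $\|\z\|_1\le\|\x\|_1$. Without the constraint, standard smooth losses have no spurious local minima once $m$ is large. We show that adding this correct, convex constraint destroys that property permanently. Suppose the nonzero entries of $\x$ are comparable and $C\le s\le n/C$. Then for \emph{every} $m\ge Cs\log(n/s)$, with high probability there are $\exp(cs\log(n/s))$ strict local minimizers whose supports are disjoint from that of $\x$. The result holds for every smooth loss in a broad class and for a wide range of constraint radii. For the intensity loss it occurs although the constrained population landscape is benign, and it disproves, for the $\ell_1$ norm, a global landscape guarantee announced by Soltanolkotabi. Sparsity is responsible: for signals with more than $n/4$ nonzero entries of equal magnitude, the spurious minima of the intensity loss do disappear as $m\to\infty$.
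\end{abstract}

\section{Introduction}
In phase retrieval one wishes to find a signal $\x\in\R^n$, up to sign, from the data
\begin{equation}\label{meas}
y_i=\ip{\bm a_i}{\x}^2,\qquad i=1,\dots,m.
\end{equation}
Two ideas have shaped the theory of nonconvex methods for this problem when the $\bm a_i$ are Gaussian. The first is that enough data make the landscape benign: every local minimizer of a suitable loss is global, so that a careful initialization is unnecessary \cite{SQW,CHLW}. The second is that prior knowledge reduces the amount of data needed. Soltanolkotabi \cite{S} imposes the prior as a constraint $\mathcal R(\z)\le\mathcal R(\x)$. He proves that projected gradient descent, started near $\x$, converges from about $m_0$ measurements, where $m_0$ is the squared Gaussian width of the descent cone of $\mathcal R$ at $\x$. For an $s$-sparse signal and the $\ell_1$ norm, $m_0\approx2s\log(n/s)$.

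It is tempting to expect that the two ideas combine. Indeed, Section 6 of \cite{S} announces, as the subject of a companion paper, that all local optima of the constrained intensity problem are global once $m\gtrsim m_0\log n$. A reader who knows the computational barriers of sparse phase retrieval might expect the true threshold to be $s^2$ instead. A cautious reader might fall back on $n\,\mathrm{polylog}(n)$, where the prior is no longer needed. This raises a basic question. \emph{Can a correct convex prior make the landscape worse, and if so, how many measurements repair the damage?}

We show that it can, and that no number of measurements repairs it. The $\ell_1$ constraint creates exponentially many strict local minimizers that are exactly orthogonal to the signal. They are present at $m\asymp m_0$, at $m\asymp s^2$, at $m\asymp n$, and at every larger sample size.

\section{Minimizing smooth objectives over the $\ell_1$ ball}
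Throughout, $\bm A\in\R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and rows $\bm a_i^T$. The signal is fixed, has support $S$ of size $s$, and is normalized so that $\|\x\|_2=1$. We study the problem
\begin{equation}\label{opt}
\underset{\z\in\R^n}{\text{minimize}}\quad\Lc(\z):=\frac1m\sum_{i=1}^m\ell(\bm a_i^T\z,y_i)
\quad\text{subject to}\quad \z\in\Kc:=\{\z:\|\z\|_1\le R\}.
\end{equation}
The radius used in \cite{S} is $R=\|\x\|_1$. The associated Projected Wirtinger Flow (PWF) iteration is
\begin{equation}\label{pwf}
\z_{\tau+1}=\mathcal P_{\Kc}\big(\z_\tau-\mu\nabla\Lc(\z_\tau)\big).
\end{equation}
We allow a general loss. Write $\ell'$ for its derivative in the first argument. Inside expectations, $g,G,\xi$ denote independent $\mathcal N(0,1)$ variables. The expected loss of a vector of norm $r$ orthogonal to $\x$ is
\[
\phi(r):=\E\,\ell(rG,g^2).
\]

\begin{definition}[Admissible loss]\label{adm}
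A Borel function $\ell:\R\times[0,\infty)\to\R$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(a)] Each $\ell(\cdot,y)$ is even and differentiable, and there are $C_0>0$ and an integer $D\ge1$ such that
\begin{gather*}
|\ell'(u,y)-\ell'(u',y)|\le C_0(1+y+|u|+|u'|)^D|u-u'|,\\
|\ell(0,y)|\le C_0(1+y)^D,\qquad \ell(u,y)\ge |u|/C_0-C_0(1+y)^D.
\end{gather*}
\item[(b)] $\phi(r)<\phi(0)$ for some $r>0$.
\end{enumerate}
By (a), $\phi(r)\to\infty$ as $r\to\infty$. We fix a global minimizer $r_*$ of $\phi$ on $[0,\infty)$, which is positive by (b).
\end{definition}

Condition (b) says that an uninformed guess of a suitable size fits the data better than zero. Here are two examples.
\begin{itemize}
\item \textbf{The intensity loss} $\ell(u,y)=\frac14(u^2-y)^2$ of \cite{CLS,S}. Here $\phi(r)=\frac23+\frac34(r^2-\frac13)^2$ and $r_*^2=\frac13$.
\item \textbf{The smoothed amplitude loss} of \cite{CHLW}. It is obtained from $\frac12(|u|-\sqrt y)^2$ by replacing $|u|$ with $\frac{u^2}{2b\sqrt y}+\frac{b\sqrt y}2$ when $|u|\le b\sqrt y$, where $0<b\le\frac12$. Its derivative is globally Lipschitz, and $\phi(r)-\phi(0)=(\frac14-\frac1{2b})r^2+o(r^2)$ as $r\to0$.
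\end{itemize}

\section{Theoretical results for the constrained landscape}
\subsection{Exponentially many local minima at every large sample size}
\begin{theorem}\label{main}
Let $\ell$ be admissible. There is $c=c(\ell)>0$ such that for every $\kappa\ge1$ and $\delta\in(0,1)$ there is $C=C(\ell,\kappa,\delta)$ with the following property. Assume
\begin{equation}\label{regime}
C\le R^2\le n/C,\qquad s\le\kappa R^2,\qquad m\ge CR^2\log(n/R^2).
\end{equation}
Then with probability at least $1-\delta$, problem \eqref{opt} has at least
\[
\exp\big(cR^2\log(n/R^2)\big)
\]
strict local minimizers $\z$ obeying
\[
\z_S=\bm0,\qquad\|\z\|_1=R,\qquad\big|\|\z\|_2-r_*\big|\le\delta,\qquad|\Lc(\z)-\phi(r_*)|\le\delta.
\]
\end{theorem}

The main feature of \eqref{regime} is that it places no upper bound on $m$. Take $R=\|\x\|_1$ and any signal with $\|\x\|_1^2\ge s/\kappa$. After adjusting constants in terms of $\kappa$, the theorem gives $\exp(cs\log(n/s))$ spurious minimizers whenever $C\le s\le n/C$ and $m\ge Cs\log(n/s)$. The choice $R=\sqrt s$ gives the same conclusion for every $s$-sparse unit vector. Enlarging the radius does not help as long as $R^2\le n/C$.

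For the intensity loss these minimizers have loss close to $2/3$, whereas $\Lc(\pm\x)=0$. Thus the statement announced in \cite[Section 6]{S} is false for $\mathcal R=\|\cdot\|_1$, and no stronger lower bound on $m$ can restore it. The local convergence theorems proved in \cite{S} are not affected.

The smoothed amplitude loss gives a direct comparison. For $m\ge Cn$ it has no spurious local minima on $\R^n$, with high probability \cite[Theorem 1.1]{CHLW}. With the same data and the same loss, it has exponentially many on $\Kc$.

These points are real obstacles for PWF.

\begin{corollary}\label{cor}
Let $\z$ be one of the minimizers in Theorem \ref{main}, and let $0<\mu\le1/L$, where $L$ is a Lipschitz constant of $\nabla\Lc$ on $\Kc$. For every $\varepsilon>0$ there is a neighborhood of $\z$ in $\Kc$ from which the iterates \eqref{pwf} obey $\|\z_\tau-\z\|_2\le\varepsilon$, and hence $|\ip{\z_\tau}{\x}|\le\varepsilon$, for all $\tau$.
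\end{corollary}

\subsection{Population landscapes and dense signals}
Our second result shows that the minima are invisible in expectation, and that an assumption of the form $s\le n/C$ is necessary.

\begin{theorem}\label{benign}
Let $\ell$ be the intensity loss and let $n\ge2$.
\begin{enumerate}
\item[(i)] For every $R\ge\|\x\|_1$, the only local minimizers of $\E\Lc$ on $\Kc$ are $\pm\x$.
\item[(ii)] Suppose $\x$ has $s>n/4$ nonzero entries, all of magnitude $s^{-1/2}$, and $R=\|\x\|_1$. Fix $n$ and $\x$, and draw an infinite sequence of measurements. Then almost surely, for all large $m$, the only local minimizers of $\Lc$ on $\Kc$ are $\pm\x$.
\end{enumerate}
\end{theorem}

Let us describe the mechanism informally. The population intensity loss has a sphere of saddles
\[
\mathcal M=\{\z:\ \ip{\z}{\x}=0,\ \|\z\|_2^2=1/3\}.
\]
If $\x$ is sparse, $\mathcal M$ meets faces of $\Kc$ on which $\z_S=\bm0$. The population gradient vanishes there, so the constraint has multiplier zero and does not obstruct escape. Sampling noise makes the multiplier $\lambda$ positive. Turning on a coordinate $j\in S$ then costs at least $(\lambda-|\partial_j\Lc|)|z_j|$ to first order, while the negative curvature yields only a quadratic gain. Both $\lambda$ and $\partial_j\Lc$ scale like $m^{-1/2}$, so more data do not change which is larger.

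\section{Discussion and prior art}
Sun, Qu and Wright \cite{SQW} proved that the unconstrained intensity landscape is benign in the complex model with $m\gtrsim n\log^3n$. Other losses and parametrizations need fewer measurements \cite{CHLW,McRae}. General principles that transfer a landscape from the population to the sample appear in \cite{MBM}, and in \cite{LTW} for degenerate saddles such as $\mathcal M$. Theorems \ref{main} and \ref{benign} show that such a transfer can fail over a polytope, even for a polynomial loss. Provable algorithms for sparse phase retrieval, such as that of \cite{CLM}, instead use a special initialization. We are not aware of a published version of the companion paper mentioned in \cite{S}.

The closest result we know is due to Wang, D\'iaz and Jiang \cite{WDJ}. They study the unconstrained nonsmooth loss $|u^2-y|$ in a fixed dimension $n\ge4$. They show that, despite a benign population landscape, spurious minima exist with probability at least $0.136$ in the limit $m\to\infty$. The observation that a small random kink defeats negative curvature is explicit in their work. In our setting the loss is smooth and the kink comes from the prior. Our probability tends to one, and the result holds uniformly from $m\asymp s\log(n/s)$ upward, including $m\ll n$. Their proof uses the Kac--Rice formula and ours does not.

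Difficulties with saddle points under linear constraints are known in deterministic optimization \cite{NLR}. Free energy wells for sparse PCA over discrete sets were found in \cite{BWZ}. Those wells belong to a regime of limited signal-to-noise ratio, while our minima persist as $m\to\infty$.

Our proof borrows several ideas. We use quiet planting \cite{AC,KZ}, which was applied to spherical spin glasses in \cite{EMS}, and a second moment computation familiar from sparse spiked models \cite{PWBM}. We use Gordon's theorem to approximate all projections of a Gaussian point cloud simultaneously, as in \cite{MZ}. Lemma \ref{select} is in the spirit of the estimates for adding one constraint to a perceptron \cite{Tal,NS}. What makes these tools fit together here is inequality \eqref{gap}. It shows that, for every admissible loss, one can plant a well that is steep enough to resist the $\ell_1$ geometry and yet statistically undetectable.

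We caution against reading too much into Theorem \ref{main}. It does not show that random or spectral initializations reach these minima, and it is not a computational lower bound. It does not cover the nonsmooth amplitude loss. We also do not determine the critical sparsity between $n/C$ and $n/4$.

\section{Proofs}
For $\bm u\in\R^m$ write $\|\bm u\|_m=\|\bm u\|_2/\sqrt m$. We identify $\R^J$, for $J\subset\{1,\dots,n\}$, with the vectors supported on $J$.

To prove Theorem \ref{main}, fix $\ell,\kappa,\delta$. It suffices to show that the conclusion has probability tending to one along every sequence of instances with $s\le\kappa R^2$ and
\[
R\to\infty,\qquad n/R^2\to\infty,\qquad \frac{m}{R^2\log(n/R^2)}\to\infty.
\]
Until Section \ref{secrest}, all limits refer to such a sequence.

\subsection{Preliminary lemmas}
The following three lemmas are proved in the appendix.

\begin{lemma}\label{gordon}
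Let $H$ be a Euclidean space and $\bm\Gamma:H\to\R^m$ a standard Gaussian matrix. Let $\bxi\in\R^m$ and $\bm\zeta\in H$ be standard Gaussian vectors. Let $\Ec\subset\R^m$ be a bounded Borel set, $\mathcal D\subset H$ a compact set, and $\omega:\mathcal D\to\R$ a continuous function. With probability at least
\[
1-2\Pp\{\bxi\notin\Ec\}-2\Pp\{\ip{\bm\zeta}{\h}\ge\omega(\h)\text{ for some }\h\in\mathcal D\},
\]
every $\h\in\mathcal D$ admits a point $\bxi'\in\Ec$ with $\big\|\bm\Gamma\h-\|\h\|_2\bxi'\big\|_2<\omega(\h)$.
\end{lemma}

\begin{lemma}\label{overlap}
Let $\vb,\vb'$ be independent and uniform among the vectors of $\R^N$ with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Put $q=\ip{\vb}{\vb'}$ and $\Lambda=\log(N/k)$. Fix $\gamma,\epsilon\in(0,1)$ and let $c_2=(1-\gamma^2)/2$. As $\Lambda\to\infty$,
\[
\E\,e^{\gamma^2k\Lambda q^2}\to1,\qquad\text{and eventually}\qquad
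\E\big[e^{\gamma^2k\Lambda q^2}\mathbf 1_{\{|q|>\epsilon\}}\big]\le2e^{-c_2\epsilon k\Lambda}.
\]
\end{lemma}

\begin{lemma}\label{select}
Let $\mathcal W\subset\R^m$ consist of $M\ge2$ unit vectors whose pairwise inner products are at most $1/256$ in absolute value. Let $\bxi_1,\dots,\bxi_s$ be independent standard Gaussian vectors, and let $x_1,\dots,x_s\in[-1,1]$. With probability at least $1-Cs/\log M$, where $C$ is absolute, at least $\sqrt M$ vectors $\w\in\mathcal W$ obey
\[
\max_j|\ip{\bxi_j}{\w}|\le2\qquad\text{and}\qquad\Big|\sum_jx_j\ip{\bxi_j}{\w}\Big|\le2.
\]
\end{lemma}

\subsection{Hermite expansion and choice of constants}\label{secconst}
Everything chosen in this subsection depends only on $\ell$. Put
\[
\sigma(r)^2=\E\,\ell'(rG,g^2)^2,\qquad\sigma=\sigma(r_*).
\]
Coercivity gives $\sigma>0$. Expand in the orthonormal Hermite polynomials $H_\nu$:
\[
\ell(r_*G,g^2)=\sum_{\nu\text{ even}}f_\nu(g)H_\nu(G),\qquad e_\nu=\E f_\nu(g)^2.
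\]
By Definition \ref{adm}(a), the left side has two square integrable weak derivatives in $G$. Hence $\sum\nu e_\nu=r_*^2\sigma^2$ and $\sum\nu^2e_\nu<\infty$.

Some $e_\nu$ with $\nu\ge4$ is positive. Otherwise $\ell(\cdot,g^2)$ would be an even quadratic for almost every $g$. Then $\phi$ would be affine in $r^2$, which is incompatible with $r_*$ being a minimizer and $\phi(r_*)<\phi(0)$. Consequently $\Psi(g,G):=-\sum_\nu\nu f_\nu(g)H_\nu(G)$ obeys
\begin{equation}\label{gap}
\E\Psi^2=\sum_\nu\nu^2e_\nu>2\sum_\nu\nu e_\nu=2r_*^2\sigma^2.
\end{equation}
(For the intensity loss this reads $\frac{20}{27}>\frac{16}{27}$.)

Clip $\Psi$ at a high level, subtract the conditional mean given $g$, and normalize. This yields a \emph{bounded} function $\psi(g,G)$, even in each variable, with
\[
\E[\psi\mid g]=0,\qquad\E\psi^2=1,\qquad\E[\psi\Psi]>\sqrt2\,r_*\sigma.
\]
Write $\psi=\sum_\nu\psi_\nu(g)H_\nu(G)$, where only even $\nu\ge2$ occur. For $q\in[0,1]$ define
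\[
\beta(r,q)=\E\Big[\psi(g,G)\,\ell\big(r(qG+\sqrt{1-q^2}\,\xi),g^2\big)\Big],\qquad
\beta_*(q)=\beta(r_*,q)=\sum_\nu q^\nu\,\E[\psi_\nu f_\nu].
\]
By dominated convergence, $\beta$ and $\sigma(\cdot)$ are continuous, and $\partial_q\beta$ is continuous for $q<1$. By Cauchy--Schwarz, $\sum\nu|\E\psi_\nu f_\nu|<\infty$. So $\beta_*$ is $C^1$ on $[0,1]$, with $\beta_*'(1)=-\E[\psi\Psi]$. We can therefore fix $\gamma,q_1\in(0,1)$ and $c_1>0$ such that
\begin{equation}\label{slope}
-\gamma\beta_*'(q)\ge\sqrt2\,r_*\sigma+c_1\qquad\text{for all }q\in[q_1,1].
\end{equation}

The function $\phi(r)$ is the integral of a function of polynomial growth against the $\mathcal N(0,r^2)$ density. It is thus real analytic on $(0,\infty)$, and it is not constant. After increasing $q_1$, we can fix $\bar r>r_*$ such that $r_*$ is the only minimizer of $\phi$ on $[q_1r_*,\bar r]$.

Finally, set $\epsilon=1/2000$. Let $\bar w(g,G)$ be $\ell'(r_*G,g^2)$ clipped symmetrically at a high level, and choose $q_0\in(q_1,1)$ close to $1$, so that
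\begin{equation}\label{clip}
\E\Big[\ell'\big(r_*(q_0G+\sqrt{1-q_0^2}\,\xi),g^2\big)-\bar w(g,G)\Big]^2<\epsilon^2\sigma^2.
\end{equation}
The function $\bar w$ is bounded and odd in $G$, and $\E\bar w^2\le\sigma^2$.

\subsection{Landscape analysis (Proof of Theorem \ref{main})}
Let $J$ be the complement of $S$, and let $\B=\bm A_J$ have rows $\bm b_i^T$. Put $\g=\bm A\x$, so that $y_i=g_i^2$. The restriction of $\Lc$ to $\R^J$ depends only on $(\bm y,\B)$, and $\g$ and $\B$ are independent. Set
\[
k=\Big\lceil\frac{R^2}{q_0^2r_*^2}\Big\rceil,\qquad t_0=\frac R{\sqrt k},\qquad
\Lambda=\log\frac{n-s}k,\qquad\eta=\sqrt{\frac{k\Lambda}m}.
\]
Then $t_0\le q_0r_*$, $t_0\to q_0r_*$, $\Lambda\sim\log(n/R^2)\to\infty$ and $\eta\to0$.

Let $\Vc$ be the set of vectors in $\R^J$ with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. For $\vb\in\Vc$ define the compact convex set
\[
\Uc_{\vb}=\big\{\z\in\R^J:\ \|\z\|_1\le R,\ \ \ip{\z}{\vb}\ge q_1r_*,\ \ \|\z\|_2\le\bar r\big\}.
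\]
Let $\z_{\vb}$ be a minimizer of $\Lc$ on $\Uc_{\vb}$, chosen as a measurable function of $(\bm y,\B)$. Define
\[
\w_{\vb}=\big(\ell'(\bm b_i^T\z_{\vb},y_i)\big)_{i\le m},\qquad
\bar\w_{\vb}=\big(\bar w(g_i,\bm b_i^T\vb)\big)_{i\le m}.
\]
Thus $\nabla\Lc(\z_{\vb})=\bm A^T\w_{\vb}/m$.

Let $\Pp$ be the true law of $(\g,\B)$. The \emph{planted law} $\Pp_{\vb}$ has density
\[
Z_{\vb}=\prod_{i=1}^m\big(1+\gamma\eta\,\psi(g_i,\bm b_i^T\vb)\big)
\]
with respect to $\Pp$. Eventually each factor lies in $[\frac12,2]$. We prove the following key lemma in Section \ref{seckey}.

\begin{lemma}\label{key}
Call $\vb$ \emph{good} if
\begin{enumerate}
\item[(G1)] $\ip{\z_{\vb}}{\vb}>q_1r_*$, \ $\|\z_{\vb}\|_2<\bar r$, \ $|\|\z_{\vb}\|_2-r_*|\le\delta$ and $|\Lc(\z_{\vb})-\phi(r_*)|\le\delta$;
\item[(G2)] $\|\B^T\w_{\vb}\|_\infty\ge c_3\sqrt{m\Lambda}$;
\item[(G3)] $|\|\w_{\vb}\|_m-\sigma|\le\epsilon\sigma$ and $\|\w_{\vb}-\bar\w_{\vb}\|_m\le\epsilon\sigma$;
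\item[(G4)] $|\ip{\g}{\w_{\vb}}|\le\Lambda^{1/4}\sqrt m$.
\end{enumerate}
For some $c_3=c_3(\ell)>0$ we have $\min_{\vb}\Pp_{\vb}\{\vb\text{ is good}\}\to1$.
\end{lemma}

\subsubsection{Many good vectors under the true law}
Let $q=\ip{\vb}{\vb'}$. Since $\psi$ has only Hermite components of degree at least two in $G$,
\[
\E[Z_{\vb}Z_{\vb'}]=\Big(1+\gamma^2\eta^2\sum_\nu q^\nu\E\psi_\nu^2\Big)^m\le e^{\gamma^2k\Lambda q^2}.
\]
By Lemma \ref{overlap}, $|\Vc|^{-1}\sum_{\vb}Z_{\vb}\to1$ in $L^2(\Pp)$. By Lemma \ref{key}, the contribution to this average of the vectors that are not good has expectation $o(1)$. Put $\pi(\vb)=|\Vc|^{-1}Z_{\vb}\mathbf 1_{\{\vb\text{ good}\}}$. The second part of Lemma \ref{overlap} and Markov's inequality now show that, with $\Pp$-probability tending to one,
\[
\sum_{\vb}\pi(\vb)\ge\frac12,\qquad
\sum_{\vb,\vb':\,|\ip{\vb}{\vb'}|>\epsilon}\pi(\vb)\pi(\vb')\le e^{-c_2\epsilon k\Lambda/2}.
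\]

We use the Motzkin--Straus theorem \cite{MS}: in a graph with independence number $\alpha$ and nonnegative vertex weights $\pi$, the sum of $\pi(\vb)\pi(\vb')$ over ordered pairs that are equal or adjacent is at least $(\sum\pi)^2/\alpha$. It gives a set $\mathcal G$ of good vectors, determined by $(\g,\B)$, such that
\begin{equation}\label{count}
|\mathcal G|\ge\tfrac14e^{c_2\epsilon k\Lambda/2},\qquad|\ip{\vb}{\vb'}|\le\epsilon\quad\text{for distinct }\vb,\vb'\in\mathcal G.
\end{equation}

Next we show that the corresponding vectors $\w_{\vb}$ are nearly orthogonal. As $\bar w$ is odd in $G$, its Hermite expansion gives $|\E\ip{\bar\w_{\vb}}{\bar\w_{\vb'}}|\le m\sigma^2|\ip{\vb}{\vb'}|$. Also $\bar w$ is bounded and $\log|\Vc|\le k(\Lambda+2)=o(m)$. By Hoeffding's inequality and a union bound, with probability tending to one,
\[
|\ip{\bar\w_{\vb}}{\bar\w_{\vb'}}|\le2\epsilon\sigma^2m\qquad\text{for all pairs with }|\ip{\vb}{\vb'}|\le\epsilon.
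\]
Combining this with (G3), for distinct $\vb,\vb'\in\mathcal G$ we get
\begin{equation}\label{orth}
\frac{|\ip{\w_{\vb}}{\w_{\vb'}}|}{\|\w_{\vb}\|_2\|\w_{\vb'}\|_2}\le\frac{2\epsilon+\epsilon(1+\epsilon)+\epsilon(1+2\epsilon)}{(1-\epsilon)^2}\le\frac1{256}.
\end{equation}
In particular, the points $\z_{\vb}$ with $\vb\in\mathcal G$ are distinct.

\subsubsection{Controlling the gradient on the true support}
So far we have used only $(\g,\B)$. We may write
\[
\bm A_S=\g\x_S^T+\bm\Xi(\bm I-\x_S\x_S^T),
\]
where $\bm\Xi$ is a standard Gaussian matrix independent of $(\g,\B)$, with columns $\bxi_j$, $j\in S$. Then
\[
(\bm A_S^T\w)_j=x_j\ip{\g}{\w}+\ip{\bxi_j}{\w}-x_j\sum_{l\in S}x_l\ip{\bxi_l}{\w}.
\]
Condition on $(\g,\B)$, and apply Lemma \ref{select} to the normalized vectors $\w_{\vb}$, $\vb\in\mathcal G$. This is allowed by \eqref{orth}. Since $s=O(k)$, \eqref{count} shows that the failure probability is $O(1/\Lambda)$. By (G3) and (G4), at least $|\mathcal G|^{1/2}$ vectors $\vb\in\mathcal G$ obey
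\[
\|\bm A_S^T\w_{\vb}\|_\infty\le\Lambda^{1/4}\sqrt m+4(1+\epsilon)\sigma\sqrt m=o(\sqrt{m\Lambda}).
\]
By (G2), for each of these the point $\z=\z_{\vb}$ eventually satisfies
\begin{equation}\label{dual}
\lambda:=\|\nabla_J\Lc(\z)\|_\infty>0,\qquad\|\nabla_S\Lc(\z)\|_\infty\le\lambda/2.
\end{equation}
The number of such points is at least $\exp(cR^2\log(n/R^2))$, with $c$ depending only on $\ell$. It remains to show that each is a strict local minimizer on $\Kc$.

\subsubsection{Strict local minimality}
By (G1), $\z$ is a local minimizer on the convex set $\Kc\cap\R^J$. It therefore minimizes the linear form $\ip{\nabla\Lc(\z)}{\cdot}$ over this set. As $\lambda>0$, it follows that
\begin{equation}\label{kkt}
\|\z\|_1=R,\qquad\ip{\nabla\Lc(\z)}{\z}=-\lambda R.
\end{equation}

We first prove strictness within $\R^J$. For fixed $\bm y$, the function $F(\B)=\min_{\Uc_{\vb}}\Lc$ is locally Lipschitz. By Rademacher's theorem, it is almost surely differentiable at the observed $\B$, for all $\vb\in\Vc$ simultaneously. Let $\z'$ be any minimizer on $\Uc_{\vb}$ and put $\w'=(\ell'(\bm b_i^T\z',y_i))_i$. As a function of the matrix, $\Lc(\z')$ dominates $F$ and touches it at $\B$. Hence
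\[
\w'\z'^T=m\nabla F(\B)=\w_{\vb}\z^T\ne\bm0.
\]
So $\z'=a\z$ for a scalar $a$, and feasibility forces $0<a\le1$. By \eqref{kkt}, $\Lc(a\z)>\Lc(\z)$ for $a<1$ close to $1$. Thus $\z$ is a strict local minimizer on $\Kc\cap\R^J$.

Now let $\z'\in\Kc$ be close to $\z$. Put $\varepsilon=\|\z'_S\|_1$ and $\z''=\z'_J+\varepsilon\z/R$. Then $\z''\in\Kc\cap\R^J$ is close to $\z$, and $\z'-\z''=\z'_S-\varepsilon\z/R$. By \eqref{dual} and \eqref{kkt},
\[
\ip{\nabla\Lc(\z)}{\z'-\z''}\ge-\lambda\varepsilon/2+\lambda\varepsilon.
\]
Since $\|\z'-\z''\|_2\le2\varepsilon$ and $\nabla\Lc$ is continuous, on a small enough neighborhood we have
\[
\Lc(\z')\ge\Lc(\z'')+\lambda\varepsilon/4\ge\Lc(\z).
\]
Equality forces $\varepsilon=0$ and $\z''=\z$, that is, $\z'=\z$. The remaining assertions of Theorem \ref{main} are contained in (G1). \qed

\subsection{Analysis of the planted model (Proof of Lemma \ref{key})}\label{seckey}
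Fix $\vb$, with support $T$, and work under $\Pp_{\vb}$. None of the estimates below depends on $\vb$. Put $\bm G=\B\vb$. The rows $(g_i,\bm b_i)$ are independent, and $(g_i,G_i)$ has density $1+\gamma\eta\psi$ with respect to the standard Gaussian law. The restriction of $\B$ to $H=\R^J\cap\vb^\perp$ is a standard Gaussian matrix independent of $(\g,\bm G)$. We abbreviate
\begin{gather*}
\z=\z_{\vb},\qquad\w=\w_{\vb},\qquad\bm u=\B\z,\qquad t=\ip{\z}{\vb},\qquad\h=\z-t\vb,\\
\rho=\|\h\|_2,\qquad r=\|\z\|_2,\qquad q=t/r.
\end{gather*}

\subsubsection{Moment bounds}
Let $\z^{(i)}$ minimize over $\Uc_{\vb}$ the loss with the $i$th term removed, chosen as a function of the other rows. Adding the inequalities that express the optimality of $\z$ and of $\z^{(i)}$ gives
\[
\ell(u_i,y_i)\le\ell(\bm b_i^T\z^{(i)},y_i).
\]
By Definition \ref{adm}(a), $|u_i|\le C(1+y_i+|\bm b_i^T\z^{(i)}|)^{D+2}$. The vector $\z^{(i)}$ has norm at most $\bar r$ and is independent of row $i$, whose density is at most twice the Gaussian one. So every moment of $u_i$ is bounded, and
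\begin{equation}\label{mom}
\frac1m\sum_i|u_i|^p=O_P(1)\qquad\text{for each fixed }p.
\end{equation}
Given $(\bm y,\B)$, the signs of the $g_i$ are independent and uniform, because $\psi$ is even in $g$. The conditional second moment of $\ip{\g}{\w}$ is therefore $\sum_iy_iw_i^2$, which is $O_P(m)$ by \eqref{mom}. This proves that (G4) holds with probability tending to one.

\subsubsection{Reduction to a two-parameter family}
For $\bxi\in\R^m$ and $(t',\rho')\in[0,\bar r]^2$, put $\tilde u_i=t'G_i+\rho'\xi_i$ and $\tilde w_i=\ell'(\tilde u_i,y_i)$. Consider the averages over $i$ of
\begin{equation}\label{six}
\ell(\tilde u_i,y_i),\quad\tilde w_i^2,\quad\tilde w_iG_i,\quad\tilde w_i\xi_i,\quad
\big(\tilde w_i-\bar w(g_i,G_i)\big)^2,\quad(1+y_i+|G_i|+|\xi_i|)^{4D+2}.
\end{equation}
Let $\Ec=\Ec(\g,\bm G)$ be the set of $\bxi$ for which, for all $(t',\rho')$, each average is within $\eta\Lambda^{-1/4}$ of its expectation. The expectation is taken with $(g_i,G_i)$ planted and $\xi_i$ an independent standard Gaussian. The last entry of \eqref{six} makes $\Ec$ bounded.

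Each function in \eqref{six} is Lipschitz in the two parameters, with a polynomially bounded Lipschitz constant. For such a class the expected supremum of the deviation is $O(m^{-1/2})$ \cite[Example 19.7 and Corollary 19.35]{vdV}. Since $\sqrt m\,\eta\Lambda^{-1/4}=\sqrt k\,\Lambda^{1/4}\to\infty$, an independent Gaussian $\bxi$ lies in $\Ec$ with probability tending to one.

Let $\mathcal D$ be the ball of radius $\bar r$ in $H$, and put
\[
\omega(\h')=\sqrt{2\Lambda}\,\|\h'_{J\setminus T}\|_1+\Lambda^{1/4}\sqrt k.
\]
If $\bm\zeta$ is standard Gaussian in $\R^J$, then for all $\h'\in\mathcal D$,
\[
\ip{\bm\zeta}{\h'}\le\sqrt{2\Lambda}\,\|\h'_{J\setminus T}\|_1+\bar r\Big(\sum_{j\in T}\zeta_j^2+\sum_{j\in J\setminus T}\big(|\zeta_j|-\sqrt{2\Lambda}\big)_+^2\Big)^{1/2}.
\]
The quantity under the last square root has expectation at most $k+(n-s)e^{-\Lambda}=2k$. So $\ip{\bm\zeta}{\cdot}<\omega$ on $\mathcal D$ with probability tending to one.

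The $\ell_1$ constraint gives $\|\h_{J\setminus T}\|_1\le R-\|\z_T\|_1\le\sqrt k\,(t_0-t)$. Apply Lemma \ref{gordon} conditionally on $(\g,\bm G)$. With probability tending to one there is $\bxi\in\Ec$ such that
\begin{equation}\label{approx}
\bm u=\tilde{\bm u}+\bm\Delta,\qquad\tilde{\bm u}=t\bm G+\rho\bxi,\qquad
\|\bm\Delta\|_m\le\eta\big(\sqrt2\,(t_0-t)+\Lambda^{-1/4}\big).
\end{equation}
From now on $\tilde\w$ refers to this $\tilde{\bm u}$.

Put $V_i=1+y_i+|G_i|+|\xi_i|+|u_i|$. By \eqref{mom} and the definition of $\Ec$, $\|\bm V^{2D+1}\|_m=O_P(1)$, where the power is entrywise. Also $|\Delta_i|\le CV_i$. For any $u_i^\circ$ between $\tilde u_i$ and $u_i$,
\begin{equation}\label{lip}
|\ell'(u_i^\circ,y_i)-\tilde w_i|\le CV_i^D|\Delta_i|,
\end{equation}
and consequently
\begin{equation}\label{close}
\frac1m\sum_i\big(\ell'(u_i^\circ,y_i)-\tilde w_i\big)^2\le C\|\bm V^{2D+1}\|_m\|\bm\Delta\|_m=o_P(1).
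\end{equation}

\subsubsection{Location of the minimizer}
For fixed parameters, the planted expectation of $\ell(\tilde u_i,y_i)$ is exactly $\phi(r)+\gamma\eta\beta(r,q)$. That of $\tilde w_i^2$ is $\sigma(r)^2+O(\eta)$. By the mean value theorem, Cauchy--Schwarz and \eqref{close},
\[
\Big|\Lc(\z)-\frac1m\sum_i\ell(\tilde u_i,y_i)\Big|\le\big(\sigma(r)+o_P(1)\big)\|\bm\Delta\|_m.
\]
Together with \eqref{approx} this gives
\begin{equation}\label{lower}
\Lc(\z)\ge\phi(r)+\gamma\eta\beta(r,q)-\sqrt2\,\sigma(r)\,\eta\,(t_0-t)-o_P(\eta).
\end{equation}

For an upper bound, fix $j\in J\setminus T$, let $\bm e_j$ be the $j$th coordinate vector, and put
\[
t^\circ=t_0-r_*/\sqrt k,\qquad\z^\circ=t^\circ\vb+\sqrt{r_*^2-(t^\circ)^2}\;\bm e_j.
\]
Then $\|\z^\circ\|_2=r_*$ and $\|\z^\circ\|_1\le(R-r_*)+r_*$, so eventually $\z^\circ\in\Uc_{\vb}$. The variable $\Lc(\z^\circ)$ has mean $\phi(r_*)+\gamma\eta\beta_*(t^\circ/r_*)$ and variance $O(1/m)=o(\eta^2)$. Hence
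\begin{equation}\label{upper}
\Lc(\z)\le\Lc(\z^\circ)=\phi(r_*)+\gamma\eta\beta_*(q_0)+o_P(\eta).
\end{equation}

Comparing \eqref{lower} and \eqref{upper} gives $\phi(r)\le\phi(r_*)+O_P(\eta)$. Since $r\in[q_1r_*,\bar r]$, we obtain $r\to r_*$ and $\Lc(\z)\to\phi(r_*)$ in probability.

Compare the two bounds again, this time using $\phi(r)\ge\phi(r_*)$ and dividing by $\eta$. With $q'=t/r_*\in[q_1,q_0]$, continuity yields
\[
\gamma\big(\beta_*(q')-\beta_*(q_0)\big)-\sqrt2\,r_*\sigma\,(q_0-q')\le o_P(1).
\]
By \eqref{slope} the left side is at least $c_1(q_0-q')$. Therefore, in probability,
\begin{equation}\label{limits}
t\to q_0r_*,\qquad q\to q_0,\qquad\rho\to r_*\sqrt{1-q_0^2}>0,\qquad\|\bm\Delta\|_m/\eta\to0,
\end{equation}
where the last limit follows from \eqref{approx}. This proves (G1). Moreover, $\|\w-\tilde\w\|_m\to0$ by \eqref{close}. So (G3) follows from the second and fifth entries of \eqref{six}, together with \eqref{clip} and \eqref{limits}.

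\subsubsection{Lower bound on the multiplier}
We test the gradient against
\[
\db=\vb-\frac t{\rho^2}\,\h.
\]
This vector is orthogonal to $\z$, so the radial derivative of $\phi$, which we do not control to precision $\eta$, will not enter. By \eqref{approx}, $\B\db=\bm G-(t/\rho)\bxi-(t/\rho^2)\bm\Delta$. Using \eqref{lip} with $u_i^\circ=u_i$, and then \eqref{limits},
\[
\frac1m\ip{\w}{\B\db}=\frac1m\sum_i\tilde w_i\Big(G_i-\frac t\rho\,\xi_i\Big)+O_P(\|\bm\Delta\|_m)
=\frac1m\sum_i\tilde w_i\Big(G_i-\frac t\rho\,\xi_i\Big)+o_P(\eta).
\]
Now $\tilde u_i=r(qG_i+\sqrt{1-q^2}\,\xi_i)$, so $\partial_q\tilde u_i=r(G_i-(t/\rho)\xi_i)$. For fixed parameters, the planted expectation of the summand is therefore
\[
\frac1r\,\partial_q\big[\phi(r)+\gamma\eta\beta(r,q)\big]=\frac{\gamma\eta}r\,\partial_q\beta(r,q).
\]
The third and fourth entries of \eqref{six}, with \eqref{limits}, give
\[
\frac1m\ip{\B^T\w}{\db}=\frac{\gamma\eta}{r_*}\,\beta_*'(q_0)+o_P(\eta).
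\]
By \eqref{slope}, this is at most $-\sqrt2\,\sigma\eta$ with probability tending to one. Also, with probability tending to one,
\[
\|\db\|_1\le\sqrt k+\frac t{\rho^2}(R+t\sqrt k)\le C(\ell)\sqrt k.
\]
Hence $\|\B^T\w\|_\infty\ge c_3m\eta/\sqrt k=c_3\sqrt{m\Lambda}$. This is (G2), and the lemma is proved. \qed

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{benign}}\label{secrest}
\begin{proof}[Proof of Corollary \ref{cor}]
The PWF map is continuous, fixes $\z$, and does not increase $\Lc$ on $\Kc$. Choose $\rho_2\le\varepsilon$ so that $\z$ is the unique minimizer among points of $\Kc$ within distance $\rho_2$. Choose $\rho_1<\rho_2$ so that points of $\Kc$ within distance $\rho_1$ are mapped within distance $\rho_2$. The minimum $L_0$ of $\Lc$ on $\{\z'\in\Kc:\rho_1\le\|\z'-\z\|_2\le\rho_2\}$ exceeds $\Lc(\z)$. So $\{\z'\in\Kc:\|\z'-\z\|_2<\rho_1,\ \Lc(\z')<L_0\}$ is an invariant neighborhood of $\z$.
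\end{proof}

\begin{proof}[Proof of Theorem \ref{benign}]
Write $\bar\Lc=\E\Lc$, $\theta=\|\z\|_2^2$ and $\alpha=\ip{\z}{\x}$. By symmetry we assume $\alpha\ge0$. A Gaussian moment calculation gives
\[
\nabla\bar\Lc(\z)=(3\theta-1)\z-2\alpha\x,\qquad\nabla^2\bar\Lc(\z)=(3\theta-1)\bm I+6\z\z^T-2\x\x^T.
\]

Let $\z$ be stationary for $\bar\Lc$ on $\Kc$. Testing against $\bm0\in\Kc$ gives $(3\theta-1)\theta\le2\alpha^2\le2\theta$, so $\theta\le1$. Testing against $\x\in\Kc$ gives
\begin{equation}\label{stat}
(3\theta-1)(\theta-\alpha)+2\alpha(1-\alpha)\le0.
\end{equation}
Suppose $\theta\ge1/3$. If $\alpha>\theta$, then $0<\alpha-\theta\le\alpha(1-\alpha)$ and $3\theta-1<2$, contradicting \eqref{stat}. So $\alpha\le\theta$, and both terms in \eqref{stat} vanish. Thus every stationary point equals $\pm\x$, lies in $\mathcal M$, or has $\theta<1/3$.

(i) At $\z\in\mathcal M$ the gradient vanishes, and the feasible direction $\x-\z$ has second derivative $-4/3$. So $\z$ is not a local minimizer.

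If $\theta<1/3$, the Hessian is negative definite on $\z^\perp$. This excludes interior points. At a boundary point with sign vector $\bm\varsigma$ and support $T$, we can move in both directions along
\[
\mathcal T=\{\db\in\R^T:\ip{\bm\varsigma}{\db}=0\}.
\]
Since $|T|\ge R^2/\theta>3$, the space $\mathcal T\cap\z^\perp$ is nontrivial. So $\z$ is not a local minimizer.

(ii) Almost surely, the coefficients of the polynomial $\Lc$ converge to those of $\bar\Lc$. Suppose there are local minimizers $\z_m\ne\pm\x$ for infinitely many $m$. Pass to a subsequence along which $\z_m\to\z$, the sign vector $\bm\varsigma$ and support $T$ of $\z_m$ are constant, and the $\z_m$ are either all interior points or all boundary points. Then $\z$ is stationary for $\bar\Lc$. Moreover, $\nabla^2\bar\Lc(\z)$ is positive semidefinite on $\R^n$ in the interior case, and on $\mathcal T$ in the boundary case.

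The argument in (i) excludes $\theta<1/3$. The limit cannot be $\pm\x$ either. Indeed, $\nabla^2\bar\Lc(\pm\x)\succ0$, so for large $m$ the loss is strictly convex on fixed balls around its global minimizers $\pm\x$. Hence $\z\in\mathcal M$. As the curvature along $\x$ is negative, we are in the boundary case, and $\ip{\bm\varsigma}{\z}=\|\z\|_1=R=\sqrt s$.

Positive semidefiniteness on $\mathcal T$ means that
\begin{equation}\label{psd}
3\ip{\z}{\db}^2\ge\ip{\x}{\db}^2\qquad\text{for all }\db\in\mathcal T.
\end{equation}
So $\x_T$ is orthogonal to $\mathcal T\cap\z^\perp$, and therefore lies in the span of $\z$ and $\bm\varsigma$. Since $\ip{\x}{\z}=0$, we obtain $\x_T=a(\z-\bm\varsigma/(3R))$ for some scalar $a$.

If $\x_T=\bm0$, then $s=\|\z\|_1^2\le|T|/3\le(n-s)/3$, contrary to $s>n/4$.

Suppose $\x_T\ne\bm0$. Then $\z$ is not parallel to $\bm\varsigma$, since otherwise $\z=\bm\varsigma/(3R)$. Hence some $\db\in\mathcal T$ has $\ip{\z}{\db}\ne0$, and \eqref{psd} gives $0<a^2\le3$. For $j\in T\cap S$ we now have
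\[
\frac{\varsigma_jx_j}a=|z_j|-\frac1{3R}\ge-\frac1{3R},\qquad\Big|\frac{x_j}a\Big|\ge\frac1{\sqrt3\,R}>\frac1{3R}.
\]
It follows that $\varsigma_jx_j/a>0$ and $z_j\ne0$ for every such $j$. But then $\ip{\x}{\z}/a>0$, contradicting $\z\in\mathcal M$.
\end{proof}

\appendix
\section{Proofs of the preliminary lemmas}
\subsection{Proof of Lemma \ref{gordon}}
We use Gordon's min--max theorem \cite{Gor}; see also \cite{MM} for the form with auxiliary variables. Applied to $\min_{(\h,\bm p)}\max_{\|\bm\nu\|_2=1}\ip{\bm\nu}{\bm\Gamma\h-\bm p}$, it states that for every compact $\mathcal B\subset H\times\R^m$ and independent $\bxi,\bm\zeta$,
\[
\Pp\big\{\exists(\h,\bm p)\in\mathcal B:\ \bm\Gamma\h=\bm p\big\}\le
2\Pp\big\{\exists(\h,\bm p)\in\mathcal B:\ \big\|\bm p-\|\h\|_2\bxi\big\|_2\le\ip{\bm\zeta}{\h}\big\}.
\]
No convexity is required for this direction of the inequality. We may assume $\Ec\ne\emptyset$. Take
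\[
\mathcal B=\big\{(\h,\bm p):\ \h\in\mathcal D,\ \ \|\bm p\|_2\le K,\ \ \mathrm{dist}(\bm p,\|\h\|_2\Ec)\ge\omega(\h)\big\},
\]
which is compact because $\Ec$ is bounded. If $\bxi\in\Ec$ and $\ip{\bm\zeta}{\cdot}<\omega$ on $\mathcal D$, the event on the right does not occur. Letting $K\to\infty$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{overlap}}
Let $I$ be the size of the intersection of the two supports. Given $I$, the variable $kq$ is a sum of $I$ independent signs, so $k\Lambda q^2\le\Lambda I$. For integers $i\ge k/\Lambda^2$ and large $\Lambda$,
\[
\Pp\{I=i\}\,e^{\gamma^2\Lambda i}\le\binom ki\Big(\frac kN\Big)^ie^{\gamma^2\Lambda i}\le(e\Lambda^2)^ie^{-(1-\gamma^2)\Lambda i}\le e^{-c_2\Lambda i}.
\]
Since $|q|>\epsilon$ implies $I>\epsilon k$, summing over $i>\epsilon k$ proves the second claim. The same bound shows that the event $I\ge k/\Lambda^2$ contributes $o(1)$ to the first expectation.

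If $I<k/\Lambda^2$, the sub-Gaussian bound for a sum of signs gives
\[
\E\big[e^{\gamma^2k\Lambda q^2}\mid I\big]\le(1-2\Lambda I/k)^{-1/2}\le(1-2/\Lambda)^{-1/2}\to1.
\]
As the integrand is at least $1$, the first claim follows. \qed

\subsection{Proof of Lemma \ref{select}}
In this proof $c$ and $C$ are absolute constants. We may assume that $M$ is large, since otherwise the statement is vacuous.

\medskip\noindent\textbf{One constraint.}
Let $\mathcal W'$ be a set of $M'\ge\sqrt M$ unit vectors with the same bound on inner products, and put $L=\log M'$. Let $\bxi$ be a standard Gaussian vector. We claim that there is a random variable $Q\ge0$ with $\E Q\le1$ such that, with probability at least $1-C/L$, a fraction at least $ce^{-8Q}$ of the vectors $\w\in\mathcal W'$ obey $\ip{\bxi}{\w}\in[0,2]$.

Let $\bm\Sigma=\frac1{M'}\sum_{\w\in\mathcal W'}\w\w^T$. It has trace one, and the Gram matrix shows that $\|\bm\Sigma\|\le\frac1{256}+\frac1{M'}\le\frac1{128}$. Let $E$ be the span of the eigenvectors with eigenvalue above $3/L$, so that $\dim E\le L/3$.

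Consider the vectors of $\mathcal W'$ within distance $1/2$ of $E$. Their projections lie in the unit ball of $E$, at mutual distances at least $\sqrt{2-2/256}-1>1/3$. By comparing volumes, there are at most $7^{L/3}\le M'/2$ of them. So the set $\mathcal W''$ of vectors at distance more than $1/2$ from $E$ has at least $M'/2$ elements.

Let $\bxi_E$ be the projection of $\bxi$ onto $E$, and define
\[
Q=\bxi_E^T\bm\Sigma\bxi_E,\qquad\chi(t)=(1-|t-1|)_+,\qquad
F(\bxi)=\frac1{M'}\sum_{\w\in\mathcal W'}\chi(\ip{\bxi}{\w}).
\]
Then $\E Q\le1$, and $F$ is a lower bound for the fraction in question.

Given $\bxi_E$, for $\w\in\mathcal W''$ the variable $\ip{\bxi}{\w}$ is Gaussian with mean $\ip{\bxi_E}{\w}$ and standard deviation in $[\frac12,1]$. Its density on $[0,2]$ is at least $c\exp(-4\ip{\bxi_E}{\w}^2)$. The average of $\ip{\bxi_E}{\w}^2$ over $\mathcal W''$ is at most $2Q$. By Jensen's inequality,
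\[
\E[F\mid\bxi_E]\ge ce^{-8Q}.
\]

Let $\lambda_l$ be the eigenvalues of $\bm\Sigma$ on $E$. Since $64\lambda_l\le1/2$, we have $\E e^{32Q}=\prod_l(1-64\lambda_l)^{-1/2}\le e^{64}$. So with probability at least $1-1/L$ we have $Q\le2+\frac1{32}\log L$, and then $\E[F\mid\bxi_E]\ge cL^{-1/4}$.

For $\db\perp E$,
\[
|F(\bxi+\db)-F(\bxi)|\le(\db^T\bm\Sigma\db)^{1/2}\le\sqrt{3/L}\,\|\db\|_2.
\]
On the event just described, Gaussian concentration shows that $F\ge\frac12\E[F\mid\bxi_E]$ except with conditional probability $e^{-c\sqrt L}\le C/L$. This proves the claim.

\medskip\noindent\textbf{Iteration.}
Put $\mathcal W_0=\mathcal W$. At step $j$, give each $\w\in\mathcal W_{j-1}$ a sign $\varepsilon_{\w}$ such that
\[
\varepsilon_{\w}\,x_j\sum_{l<j}x_l\ip{\bxi_l}{\w}\le0.
\]
Let $\mathcal W_j$ consist of those $\w\in\mathcal W_{j-1}$ for which $\ip{\bxi_j}{\varepsilon_{\w}\w}\in[0,2]$. For these vectors, the new term $x_j\ip{\bxi_j}{\w}$ has magnitude at most $2$, and its product with the running sum is nonpositive. So the running sum stays in $[-2,2]$, and every $\w\in\mathcal W_s$ has the two required properties.

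Stop the process if $|\mathcal W_j|<\sqrt M$. Until then the claim applies, conditionally on the past, to the vectors $\varepsilon_{\w}\w$ with $\w\in\mathcal W_{j-1}$. It supplies variables $Q_j$ with $\E Q_j\le1$; we set $Q_j=0$ after stopping. Outside an event of probability $Cs/\log M$, at every step performed we have
\[
\log\frac M{|\mathcal W_j|}\le\sum_{l=1}^s(C+8Q_l).
\]
By Markov's inequality, the right side exceeds $\frac12\log M$ with probability at most $Cs/\log M$. Otherwise the process never stops, and $|\mathcal W_s|\ge\sqrt M$. \qed

\end{document}
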